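\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cost}{\mathcal{C}}
\begin{document}

\title{How Weak a Channel Code Is a Social Network?\\ Repetition Is Order-Optimal among Attractive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homophilic social network has been described as a weak channel code that carries one latent sentiment bit. We determine how good such a code can be when it carries many bits. Let $n$ binary opinions be observed through a fixed discrete memoryless channel with positive transition probabilities and Chernoff information $\alpha>0$. Suppose that the opinions and the latent sentiments are jointly attractive (log-supermodular), as in a ferromagnetic Ising model with arbitrary topology, couplings and fields. If the sentiments have $K$ bits of entropy, where $1\le K\le n$ is an integer, then the smallest possible equivocation is within a constant factor of that of a repetition code, namely $K\sqrt{K/n}\,e^{-\alpha n/K}$. With at most $n$ sentiments, the largest min-entropy that can be detected reliably is $(1+o(1))\alpha n/\ln n$ bits, and a strong converse holds. Both results follow from one inequality, valid for every strictly positive joint law, that bounds the coding gain by a measure of the antagonism in the network. If independent sentiments are instead imposed on a ferromagnetic network from outside, small positive rates become achievable, and the best error probability at those rates is $\exp(-\Theta(n^{1/3}))$.
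\end{abstract}

\section{Introduction}

Members of Online Social Networks tend to agree with their neighbors. This tendency, called homophily, makes their opinions redundant, and an observer who reads each opinion through an unreliable classifier can use the redundancy to correct errors. Prabhu, Negi and Rodrigues \cite{pnr} formalized this with a ferromagnetic Ising prior, which they viewed as a weak channel code for a single latent sentiment. They bounded the error exponent of this code and found that the bound rises towards the exponent of a repetition code as homophily grows. Subsequent work \cite{tn1,tn2} studied the detection of other single bits, namely the majority and supermajority sentiments.

An observer usually wants many bits: the sentiment on each of several issues, within each community, or of each member. This is also where coding matters. Repetition is optimal for one bit, but for many bits Shannon's codes are enormously better. Some of those codes are Gibbs measures of spin systems \cite{sourlas}, so one might hope that a well-chosen topology, an expander for instance, turns homophily into a good code. We therefore ask two questions.
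\begin{enumerate}
\item Can any homophilic network protect its information substantially better than repetition does?
\item How many latent bits can be detected reliably from a network of $n$ members?
\end{enumerate}

We answer both for jointly attractive models of sentiments and opinions, observed through a fixed channel with positive transition probabilities. The answer to the first question is no. At every network size and every integer number of bits up to $n$, repetition is within a constant factor of the smallest possible equivocation. The answer to the second, for at most $n$ sentiments, is $(1+o(1))\alpha n/\ln n$ bits of min-entropy. Here $\alpha$ is the Chernoff information of the channel, which is the limiting exponent $\ln\cosh\varepsilon$ seen in \cite{pnr}. Our main inequality applies to every strictly positive law. It shows that the exponent of the equivocation per bit is essentially at most $(\alpha n+\Gamma)/H$, where $H$ is the entropy of the sentiments and $\Gamma$ measures antagonism.

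The closest earlier fact that we know of is combinatorial. By Birkhoff's representation theorem \cite{birkhoff}, a binary code of minimum distance $d$ that is closed under coordinatewise maximum and minimum has at most $2^{n/d}$ words. This settles the minimum distance of the ground states of a ferromagnet. At positive temperature, however, every word occurs, the encoder is random and the messages are not equally likely. The absence of a glassy phase in the random field Ising model \cite{krz,chatterjee} is a related qualitative phenomenon, but it gives no trade-off between entropy and reliability. We know of no earlier coding converse for general attractive models.

Our proof uses the sequential coupling from the transport proofs \cite{grst,hks} of the four functions theorem \cite{ad}. The new step is to apply it to all the sentiments at once, and to trim their effects until they occupy disjoint sets of members. The passage from equivocation to block error adapts the use of reverse hypercontractivity \cite{mos} in \cite{lhv}.

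Section II sets up the model and the repetition benchmark. Section III states the results, whose proofs are in the Appendix. Section IV compares some standard topologies, and Section V concludes.

\section{Multi-bit latent sentiment detection problem}

\subsection{Model}

Let $\bt\in\{-1,+1\}^k$ be the latent sentiments and $\bx\in\{-1,+1\}^n$ the opinions of the members. A \emph{network} is a strictly positive probability law $p$ for $\bz=(\bt,\bx)$. The main example is the Ising model
\begin{equation}
p(\bz)\propto\exp\Big\{\sum_{i<j}\theta_{ij}z_iz_j+\sum_j\eta_jz_j\Big\}.
\label{ising}
\end{equation}
Let $\omega_j(\bz)$ be the natural log-odds of $z_j=+1$ given the other coordinates of $\bz$. With vectors ordered coordinatewise, define
\begin{equation}
b_j=\max_{\bz\le\bz'}\,[\omega_j(\bz)-\omega_j(\bz')],\qquad
\Gamma=\sum_{j=1}^{k+n}b_j .
\label{gamma}
\end{equation}
Thus $b_j\ge0$ is the most by which node $j$ can be pushed towards $-1$ when other nodes move to $+1$. We call $\Gamma$ the \emph{antagonism}, and we call the network \emph{attractive} if $\Gamma=0$. This is equivalent to log-supermodularity,
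\[
p(\bz)p(\bz')\le p(\bz\vee\bz')p(\bz\wedge\bz'),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The condition is also known as MTP$_2$ or the FKG lattice condition. For \eqref{ising} we have $\Gamma=8\sum_{i<j}\max(0,-\theta_{ij})$, so every ferromagnet is attractive, whatever its fields.

The observer receives $\by$, the output of a memoryless channel $W$ with input $\bx$. Throughout, the output alphabet $\mathcal Y$ is finite, and the laws $W_\pm=W(\cdot|\pm1)$ are distinct and strictly positive. Put
\[
\alpha=-\min_{0\le s\le1}\ln\sum_yW_+(y)^sW_-(y)^{1-s},\qquad
\kappa=\max_y\Big|\ln\frac{W_+(y)}{W_-(y)}\Big| .
\]
For the Binary Symmetric Channel $W(y|x)\propto e^{\varepsilon xy}$ of \cite{pnr}, $\alpha=\ln\cosh\varepsilon$. Entropies, including the binary entropy $h$, are in bits. Relative entropies are in nats.

\subsection{Scenarios covered by the model}

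The model of \cite{pnr} is \eqref{ising} with $k=1$, no fields, and the sentiment joined to every member with strength $\gamma\ge0$. With $k>1$, the sentiments may belong to different issues or to overlapping communities, and they may reinforce one another. Silent members may be present too, since marginals of attractive laws are attractive \cite{kr}.

The recovery of individual opinions is the case $\bt=\bx$. To obtain it, attach a sentiment $t_i$ to each $x_i$ and let that coupling tend to infinity. This changes neither the law of $\bx$ nor the antagonism, so Theorem 1 below extends to this case by continuity.

In all these scenarios the sentiments are in equilibrium with the opinions. Sentiments imposed from outside behave differently, and we treat them in Section III-D.

\subsection{MAP detector and the repetition benchmark}

The Maximum A Posteriori (MAP) detector outputs the value of $\bt$ that maximizes $p(\bt|\by)$. We write $P_c$ for the probability that the whole vector is correct, and $P_e=1-P_c$. We also measure performance by the equivocation $H(\bt|\by)$.

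The \emph{repetition network} with $K\le n$ sentiments consists of $K$ disjoint stars with no fields. Each star has a sentiment at its center and $\lfloor n/K\rfloor$ members as leaves, and any remaining members are isolated. The sentiments are independent and uniform. As the couplings tend to infinity, each leaf copies its center. By Lemma 1 in the Appendix, the limiting equivocation is within constant factors of $KF(n/K)$, where
\[
F(d)=\frac{e^{-\alpha d}}{\sqrt{1+d}}.
\]

\section{Communications-inspired analysis of the network code}

\subsection{Equivocation lower bound}

\emph{Theorem 1:} There is a constant $c>0$, depending only on the channel $W$, with the following property. For all $k,n\ge1$ and every network with antagonism $\Gamma$ and sentiment entropy $H=H(\bt)$,
\begin{equation}
H(\bt|\by)\;\ge\;\frac{c\,H}{\sqrt{1+n/H}}\,\exp\Big\{-\frac{\alpha n+\Gamma}{H}\Big\}.
\label{main}
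\end{equation}

\emph{Proof:} See Appendix B.

The idea is that reversing one sentiment reverses some set of opinions. If these sets were disjoint, their average size would be about $n/H$ at most, as in a repetition code. Good codes work by making them overlap heavily. We show that the overlaps can be removed at a cost of order $H+\Gamma$ in relative entropy. In an attractive network this is only a constant per bit.

The right side of \eqref{main} increases with $H$. Comparing it with the repetition network gives the answer to our first question.

\emph{Corollary 1:} For integers $1\le K\le n$, let $\mathcal H^*(n,K)$ be the infimum of $H(\bt|\by)$ over attractive networks with $n$ members, any number of sentiments, and $H(\bt)\ge K$. Then
\[
c\,KF(n/K)\le\mathcal H^*(n,K)\le C\,KF(n/K),
\]
where $c,C>0$ depend only on $W$. Repetition networks achieve the upper bound.

\subsection{Number of detectable sentiments}

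Corollary 1 locates the threshold for vanishing equivocation within a bounded window in $n/K$. As $n\to\infty$,
\[
\mathcal H^*(n,K)\to0
\quad\Longleftrightarrow\quad
\frac{\alpha n}{K}-\ln n+\frac32\ln\ln n\to+\infty .
\]
Equivocation does not determine the block error probability, because a rare failure can lose many bits. Nevertheless, the block error has the same first-order threshold, and we can find its behavior on both sides.

\emph{Theorem 2:} Fix $\beta>0$ and let $K=\lceil\beta\alpha n/\ln n\rceil$. Let $P_c^*$ be the supremum of $P_c$ over attractive networks with $n$ members and $k\le n$ sentiments, in which no value of $\bt$ has probability above $2^{-K}$. Then, as $n\to\infty$,
\[
P_c^*=\exp\big\{-n^{1-1/\beta+o(1)}\big\}.
\]

\emph{Proof:} See Appendix C.

For $\beta<1$ the best error probability is $n^{1-1/\beta+o(1)}$. For $\beta>1$ every detector on every such network fails with probability tending to one. This answers our second question.

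\subsection{Error exponent and error floor}

Consider attractive networks with a fixed number $k$ of sentiments and $H(\bt)\ge K$, where $1\le K\le k$ is an integer. Fano's inequality $H(\bt|\by)\le h(P_e)+kP_e$ and Theorem 1 give
\[
\limsup_{n\to\infty}\frac{-\ln P_e}{n}\le\frac{\alpha}{K},
\]
and repetition attains this value with $k=K$. For $K=1$ it is the ceiling observed in \cite{pnr}.

Now suppose that $k\le n$ and $H(\bt)\ge Rn$ for a fixed $R>0$. If $P_b$ is the average bit error probability of any detector, then $H(\bt|\by)\le kh(P_b)$. Hence $h(P_b)\ge cRF(1/R)$. At any positive rate, attractive networks therefore have an error floor that no increase in size and no choice of topology can remove.

\subsection{Where a coding gain can come from}

Antagonism does buy a coding gain, so the dependence on $\Gamma$ in \eqref{main} must be exponential. Fix a rate $R>0$ below the capacity of $W$, and a large constant $J$. Let $\bt=\bx$ be a uniform word of a rate-$R$ code, with each bit flipped independently with probability $1/(1+e^J)$. Then $H(\bx)\ge Rn$. All conditional log-odds of $\bx$ lie in $[-J,J]$, so $\Gamma\le2Jn$. By Shannon's theorem, the code can be chosen so that
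\[
H(\bx|\by)\le nh\big(1/(1+e^J)\big)+o(n).
\]

Antagonism can also be implicit. Call a network \emph{externally driven} if $\bt$ is uniform on $\{-1,+1\}^k$ and
\begin{equation}
p(\bx|\bt)=\frac1{Z(\bt)}\exp\Big\{\sum_{i<j}\theta_{ij}x_ix_j+\sum_{a,i}\gamma_{ai}t_ax_i+\sum_i\eta_ix_i\Big\},
\quad \theta_{ij},\gamma_{ai}\ge0 .
\label{driven}
\end{equation}
For $k=1$ this law is attractive. For $k>1$ the factor $1/Z(\bt)$ generally couples the sentiments antagonistically. Such a network is a monotone encoder; monotone encoders, including majority codes, have been studied in \cite{bks,rp}. It can achieve a positive rate, but its error exponent is then zero.

\emph{Theorem 3:} Fix $R>0$, and let $P_e^{\rm ext}$ be the infimum of $P_e$ over externally driven networks with $n$ members and $k=\lfloor Rn\rfloor$ sentiments. Then $P_e^{\rm ext}\ge\exp\{-O(n^{1/3})\}$. Moreover, there is $R_0>0$, depending only on $W$, such that $P_e^{\rm ext}=\exp\{-\Theta(n^{1/3})\}$ if $R\le R_0$. The implied constants depend on $R$ and $W$.

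\emph{Proof:} See Appendix D.

\section{Equivocation of different networks}

We compare some standard topologies for the recovery of individual opinions, with $\bt=\bx$ and $H(\bx)/n\to R>0$. Let $\delta=\sum_y\min(W_+(y),W_-(y))$. The channel can be simulated from an erasure channel with erasure probability $\delta$. Hence, if the opinions are independent given some variable $\Xi$, then
\begin{equation}
H(\bx|\by)\ge\delta H(\bx|\Xi)=\delta\,[H(\bx)-I(\bx;\Xi)].
\label{mixture}
\end{equation}

With no edges, take $\Xi$ constant. For a star, take $\Xi$ to be the center, so that $I(\bx;\Xi)\le1$. The homogeneous complete ferromagnet is a mixture of i.i.d.\ laws by the Hubbard--Stratonovich transformation. Here $\sum_ix_i$ is sufficient for the mixing variable, so $I(\bx;\Xi)\le\log_2(n+1)$. For an open chain with no field, in which neighbors disagree with probability $r$, take $\Xi$ to be the odd-numbered opinions. An even-numbered member whose neighbors disagree then holds a fair bit. Table \ref{tab} lists the resulting bounds from \eqref{mixture}, together with those from Lemma 1 and Theorem 1.

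\begin{table}[h]
\centering
\caption{Equivocation per member at entropy rate $R$, as $n\to\infty$}
\label{tab}
\begin{tabular}{l|l}
Network & $H(\bx|\by)/n$\\ \hline
No edges, star, or homogeneous complete network & at least $\delta R$\\
Chain, with $R=h(r)$ & at least $\delta r(1-r)$\\
Disjoint unbiased unanimous groups of integer size $1/R$ & $\Theta(R^{3/2}e^{-\alpha/R})$\\
Any attractive network & $\Omega(R^{3/2}e^{-\alpha/R})$
\end{tabular}
\end{table}

The complete network was the best of the topologies compared in \cite{pnr} for one bit. For many bits it leaves a constant fraction of the entropy unresolved, however small the rate. Small unanimous communities that ignore one another leave an exponentially small fraction, and no attractive ties between them can improve this by more than a constant factor at the same rate.

\section{Conclusion}

For a fixed noisy channel, a jointly attractive network is a repetition code as far as its best equivocation is concerned, up to a constant factor. The exponent $\alpha$ that limits the detection of one sentiment also fixes the number of bits that can be detected, about $\alpha n/\ln n$. Any larger coding gain requires antagonism, either in the ties themselves or through sentiments imposed from outside. We have not determined whether repetition is exactly optimal when the number of bits divides the number of members.

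\appendices

\section{Repetition codes}

For $u,v\ge0$ let
\[
\Lambda(u,v)=u\log_2(1+v/u)+v\log_2(1+u/v)=(u+v)\,h\Big(\frac u{u+v}\Big),
\]
extended by continuity. This function is concave, homogeneous of degree one, and nondecreasing in each argument. For an integer $m\ge0$, write $W_\pm^m$ for the product laws and put
\[
\Psi_m(u,v)=\sum_{\by\in\mathcal Y^m}\Lambda\big(uW_+^m(\by),vW_-^m(\by)\big).
\]
Thus $\Psi_m(u,1-u)$ is the equivocation of a bit with prior $u$ that is repeated $m$ times.

\emph{Lemma 1:} There are $c_1,C_1>0$, depending only on $W$, such that for all $m\ge0$ and $u,v>0$,
\begin{gather}
c_1F(m)\le\sum_{\by}\min\big(W_+^m(\by),W_-^m(\by)\big)\le\Psi_m(1,1)\le C_1F(m),\label{rep1}\\
\Psi_m(u,v)\ge c_1\min(u,v)F(m),\label{rep2}\\
(\ln2)\min\{\Psi_m(u,v),\Psi_m(v,u)\}\ge u\,[\ln(v/u)-\kappa m].\label{rep3}
\end{gather}

\emph{Proof:} We use the standard tilting argument. Let $s\in(0,1)$ attain the minimum defining $\alpha$, and let $W_*=e^\alpha W_+^sW_-^{1-s}$. Under $W_*^m$, the variable $\Sigma=\ln(W_+^m/W_-^m)$ is a sum of $m$ bounded i.i.d.\ terms with mean zero and positive variance. Moreover,
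\[
\min(W_+^m,W_-^m)=e^{-\alpha m}\,W_*^m\min\big(e^{(1-s)\Sigma},e^{-s\Sigma}\big).
\]
By the Berry--Esseen theorem, $\Sigma$ falls in any unit interval with probability $O(m^{-1/2})$. For large $m$, it falls in a sufficiently long fixed interval around zero with probability $\Omega(m^{-1/2})$. These estimates and the inequalities
\[
2\min(u,v)\le\Lambda(u,v)\le3\min(u,v)\big(1+|\ln(u/v)|\big)
\]
give \eqref{rep1}; small $m$ are absorbed in the constants. Monotonicity and homogeneity give \eqref{rep2}. Finally, \eqref{rep3} follows from $(\ln2)\Lambda(u,v)\ge u\ln(v/u)$ and $|\Sigma|\le\kappa m$. \hfill$\blacksquare$

\section{Proof of Theorem 1}

Write $\mathcal H=H(\bt|\by)$, and let $\kl(u\|v)$ be the binary relative entropy. Fix a parameter $M\ge16$, to be chosen in Step 6.

\subsection*{Step 1: Sampling rules and their cost}

Order the coordinates of $\bz$ with the sentiments first. Let $p_j(\bz_{<j})$ be the probability that $z_j=+1$ given the earlier coordinates. Let $U_1,\dots,U_{k+n}$ be independent and uniform on $(0,1)$.

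A \emph{rule} is a sequence $Q=(Q_j)$ in which $Q_j\in[0,1]$ is a function of $U_{<j}$. Its output $\bz^Q=(\bt^Q,\bx^Q)$ has $z_j^Q=+1$ exactly when $U_j\le Q_j$. The pointwise maximum and minimum of two rules are rules, and their outputs are the maximum and minimum of the two outputs. Define the cost
\begin{equation}
\Cost(Q)=\sum_j\E\,\kl\big(Q_j\|p_j(\bz^Q_{<j})\big)
=-\E\ln p(\bz^Q)-(\ln2)\sum_j\E\,h(Q_j).
\label{cost}
\end{equation}
The two expressions agree because, given $U_{<j}$, we have $z^Q_j=+1$ with probability $Q_j$. The first shows that $\Cost\ge0$.

For any two configurations,
\[
\big[\ln p(\bz)-\ln p(\bz\wedge\bz')\big]-\big[\ln p(\bz\vee\bz')-\ln p(\bz')\big]\le\sum_{j:\,z_j>z_j'}b_j .
\]
To see this, raise the coordinates with $z_j>z'_j$ one at a time, starting from $\bz\wedge\bz'$ and from $\bz'$ in parallel. The first path stays below the second, so \eqref{gamma} applies at each step. Also, $h(u\vee v)+h(u\wedge v)=h(u)+h(v)$. The second expression in \eqref{cost} therefore gives
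\begin{equation}
\Cost(Q\vee Q')+\Cost(Q\wedge Q')\le\Cost(Q)+\Cost(Q')+\E\sum_{j:\,z^Q_j>z_j^{Q'}}b_j .
\label{submod}
\end{equation}

\subsection*{Step 2: Reversing one sentiment}

The base rule is defined recursively by $Q^0_j=p_j(\bz^0_{<j})$, where $\bz^0$ is its output. Thus $\bz^0$ has law $p$ and $\Cost(Q^0)=0$. For $a\le k$ put
\[
q_a=Q^0_a,\qquad r_a=\min(q_a,1-q_a),\qquad w_a=\min(1,Mr_a),\qquad\lambda_a=\ln(w_a/r_a).
\]
These are functions of $\bt^0_{<a}$, and $\ln2\le\lambda_a\le\ln M$. Let $[q_a^-,q_a^+]$ be $[0,w_a]$ if $q_a\le1/2$, and $[1-w_a,1]$ otherwise. This interval contains $q_a$.

Let $B^{a,\pm}$ be the rule that uses the threshold $q_a^\pm$ at coordinate $a$ and, at every other coordinate $j$, applies $p_j$ to its own earlier output. It reverses sentiment $a$ on the events
\[
E_{a,+}=\{q_a<U_a\le q_a^+\},\qquad E_{a,-}=\{q_a^-<U_a\le q_a\},
\]
respectively. Given $U_{<a}$, these two events have total probability $w_a$. Off $E_{a,\pm}$, the rule $B^{a,\pm}$ outputs $\bz^0$ and agrees with $Q^0$ at every $j\ne a$.

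Only coordinate $a$ contributes to the cost of $B^{a,\pm}$. Since $\kl(w_a\|r_a)\le w_a\lambda_a$ and $\kl(0\|r_a)\le2r_a\ln2\le w_a\lambda_a$,
\begin{equation}
\Cost(B^{a,+})+\Cost(B^{a,-})\le2\,\E[w_a\lambda_a].
\label{costB}
\end{equation}

\subsection*{Step 3: Making the reversals disjoint}

Set $J^{k,+}=J^{k,-}=Q^0$. For $a=k,k-1,\dots,1$, define
\begin{align*}
J^{a-1,+}&=J^{a,+}\vee B^{a,+},& A^{a,+}&=J^{a,+}\wedge B^{a,+},\\
J^{a-1,-}&=J^{a,-}\wedge B^{a,-},& A^{a,-}&=J^{a,-}\vee B^{a,-}.
\end{align*}
Let $\Delta_{a,\pm}$ be the set of coordinates at which the outputs of $A^{a,\pm}$ and $B^{a,\pm}$ differ. Let $D_{a,\pm}$ be the number of opinion coordinates in this set.

The set $\Delta_{a,\pm}$ is also the set where the outputs of $J^{a,\pm}$ and $J^{a-1,\pm}$ differ. As $a$ decreases, the output of $J^{a,+}$ increases from $\bz^0$ and that of $J^{a,-}$ decreases from $\bz^0$. Hence \emph{all $2k$ sets $\Delta_{a,\pm}$ are disjoint}.

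Apply \eqref{submod} to $(Q,Q')=(B^{a,+},J^{a,+})$ and to $(Q,Q')=(J^{a,-},B^{a,-})$, and sum over $a$. The costs of the rules $J$ telescope, with $\Cost(J^{k,\pm})=0$ and $\Cost(J^{0,\pm})\ge0$. By disjointness, each $b_j$ is counted at most once. With \eqref{costB}, this gives
\begin{equation}
\sum_{a,\pm}\Cost(A^{a,\pm})\le\Gamma+2\sum_a\E[w_a\lambda_a].
\label{costA}
\end{equation}

Fix $a$ and a sign, and abbreviate the corresponding objects to $A,B,J,E$. The rule $J$ is built from reversals of later sentiments only, so $A_j=J_j=Q^0_j$ for $j\le a$. Off $E$ we have $A=Q^0$ at all coordinates, because $B_j=Q^0_j$ for $j>a$ and $J^{a,-}\le Q^0\le J^{a,+}$. On $E$, the outputs of $A$ and $B$ agree before coordinate $a$ and differ at $a$. They satisfy $\bz^A\le\bz^B$ for the sign $+$, and $\bz^A\ge\bz^B$ for the sign $-$.

For $j>a$ we have $0<A_j<1$, since $B_j$ and $Q^0_j$ lie in $(0,1)$. Define the likelihood ratio
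\[
\rho=\prod_{j>a:\,z^A_j=+1}\frac{p_j(\bz^A_{<j})}{A_j}
\prod_{j>a:\,z^A_j=-1}\frac{1-p_j(\bz^A_{<j})}{1-A_j},
\qquad \ell_{a,\pm}=\max(0,-\ln\rho).
\]
Integrating out $U_{k+n},\dots,U_{a+1}$ in this order shows that, for every $\bz$,
\begin{equation}
\E\big[\rho\,\mathbf 1\{\bz^A=\bz\}\,\big|\,U_{\le a}\big]=p(\bz\,|\,\bz^A_{\le a}).
\label{change}
\end{equation}
The first expression in \eqref{cost} gives $\Cost(A)=\E[-\mathbf 1_E\ln\rho]$. Also $\ell_{a,\pm}\le-\ln\rho+\rho$ and $\E[\rho|U_{\le a}]=1$. Therefore $\E[\ell_{a,\pm}\mathbf 1_E]\le\Cost(A)+\Pr(E)$.

For a family of random variables $g_{a,\pm}$, write
\[
\langle g\rangle=\sum_{a,\pm}\E\big[g_{a,\pm}\mathbf 1_{E_{a,\pm}}\big],\qquad S=\langle1\rangle=\sum_a\E\,w_a .
\]
If $g_{a,\pm}=g_a$ is a function of $U_{<a}$, then $\langle g\rangle=\sum_a\E[w_ag_a]$. Disjointness and \eqref{costA} now give
\begin{equation}
\langle D\rangle\le n,\qquad\langle\ell\rangle\le\Gamma+2\langle\lambda\rangle+S .
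\label{budgets}
\end{equation}

\subsection*{Step 4: Bounding the equivocation from below}

Let $P_\pm$ be the law of $\by$ given $\bt_{<a}=\bt^0_{<a}$ and $t_a=\pm1$, and put
\[
e_a=\sum_{\by}\Lambda\big(q_aP_+(\by),(1-q_a)P_-(\by)\big).
\]
By the chain rule, $\mathcal H=\sum_a\E\,e_a=\langle e/w\rangle$.

On $E_{a,+}$, given $U_{\le a}$, the rule $B=B^{a,+}$ samples $p$ conditioned on $\bt^0_{<a}$ and $t_a=+1$. Together with \eqref{change} for $A=A^{a,+}$, this yields
\[
P_+(\by)=\E\big[W^n(\by|\bx^B)\,\big|\,U_{\le a}\big],\qquad
P_-(\by)\ge\E\big[e^{-\ell}W^n(\by|\bx^A)\,\big|\,U_{\le a}\big].
\]
Use the monotonicity and concavity of $\Lambda$, and then sum out, by homogeneity, the coordinates where $\bx^A$ and $\bx^B$ agree. On the other $D$ coordinates, $\bx^B$ equals $+1$ and $\bx^A$ equals $-1$. This argument and its mirror image give
\begin{equation}
\begin{aligned}
e_a&\ge\E\big[\Psi_D\big(q_a,(1-q_a)e^{-\ell}\big)\,\big|\,U_{\le a}\big]&&\text{on }E_{a,+},\\
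e_a&\ge\E\big[\Psi_D\big(q_ae^{-\ell},1-q_a\big)\,\big|\,U_{\le a}\big]&&\text{on }E_{a,-}.
\end{aligned}
\label{genie}
\end{equation}
By \eqref{rep2} and $r_a/w_a=\exp(-\lambda_a)$, it follows that $\mathcal H\ge c_1\langle\exp(-\lambda-\ell)F(D)\rangle$.

Let $\vartheta=\langle\mathbf 1\{\lambda>3\}\rangle/S\in[0,1]$, so that $\langle\lambda\rangle\le S(3+\vartheta\ln M)$. The function $\ln F$ is convex and decreasing. Jensen's inequality for the average $\langle\cdot\rangle/S$, with \eqref{budgets}, gives
\begin{equation}
\mathcal H\ge\frac{c_1S}{\sqrt{1+n/S}}\exp\Big\{-10-3\vartheta\ln M-\frac{\alpha n+\Gamma}{S}\Big\}.
\label{jensen}
\end{equation}

\subsection*{Step 5: Comparing $S$ with the entropy}

By the chain rule, $H=\sum_a\E\,h(r_a)$. Call $r_a$ \emph{extreme} if $h(r_a)>Mr_a/2$. If $r_a$ is not extreme, then
\begin{equation}
h(r_a)\le w_a\big(1-\tfrac12\mathbf 1\{\lambda_a>3\}\big).
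\label{ordinary}
\end{equation}
This is immediate if $w_a=Mr_a$. If $w_a=1$, it follows from $h\le1$ and $h(e^{-3})<1/2$.

Suppose that $r_a$ is extreme. Since $h(r)\le r\log_2(e/r)$, we have $r_a<e\,2^{-M/2}$. As $M\ge16$, this implies $w_a=Mr_a$ and $h(r_a)\le2r_a\log_2((1-r_a)/r_a)$. Let $E$ be the one of the events $E_{a,\pm}$ that moves $t_a$ to its less likely value. On $E$, \eqref{genie} and \eqref{rep3} give
\[
h(r_a)\le2e_a+3r_a\,\E[\ell+\kappa D\,|\,U_{\le a}].
\]
Given $U_{<a}$, the event $E$ has probability $(M-1)r_a\ge Mr_a/2$. Averaging over it, we get
\begin{equation}
h(r_a)\le2e_a+\frac6M\,\E\big[(\ell+\kappa D)\mathbf 1_E\,\big|\,U_{<a}\big].
\label{extreme}
\end{equation}
Take expectations in \eqref{ordinary} and \eqref{extreme}, sum over $a$, and use \eqref{budgets} with $\lambda\le\ln M$. The result is
\begin{equation}
H\le\Big(1-\frac\vartheta2\Big)S+2\mathcal H+\frac6M(\Gamma+\kappa n)+\frac{6(2\ln M+1)}{M}\,S .
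\label{entropy}
\end{equation}

\subsection*{Step 6: Choosing $M$}

Put
\[
\xi=\frac{\alpha n+\Gamma}{H},\qquad\chi=1+\frac{n+\Gamma}{H},\qquad M=324(1+\kappa)\chi^2 .
\]
Then $\xi\le(1+\alpha)\chi$ and $\chi\le1+(1+1/\alpha)\xi$. If $\mathcal H\ge H/(8\chi)$, then \eqref{main} holds, because $\chi e^{-\xi}$ is bounded in terms of $\alpha$. So assume $\mathcal H<H/(8\chi)$.

Our choice of $M$ gives $6(\Gamma+\kappa n)/M\le H/(4\chi)$ and $6(2\ln M+1)/M\le18/\sqrt M\le1/\chi$. Thus \eqref{entropy} becomes
\[
H\le\Big(1-\frac\vartheta2+\frac1\chi\Big)S+\frac H{2\chi}.
\]
This implies first that $H\le4S$, and then that $H/S\le1-\vartheta/2+3/\chi$. Consequently,
\[
\frac{\alpha n+\Gamma}{S}\le\xi-\frac{\vartheta\xi}2+3(1+\alpha),\qquad 1+\frac nS\le4\Big(1+\frac nH\Big).
\]
Substituting in \eqref{jensen},
\[
\mathcal H\ge\frac{c_1e^{-13-3\alpha}}8\cdot\frac{He^{-\xi}}{\sqrt{1+n/H}}\cdot
\exp\Big\{\vartheta\Big(\frac\xi2-3\ln M\Big)\Big\}.
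\]
Since $M$ grows at most quadratically in $\xi$, the quantity $\xi/2-3\ln M$ is bounded below by a constant depending only on $W$. As $0\le\vartheta\le1$, this proves \eqref{main}. \hfill$\blacksquare$

\section{Proof of Theorem 2}

In the limiting repetition network, each sentiment is repeated $\lfloor n/K\rfloor=\ln n/(\alpha\beta)+O(1)$ times. By \eqref{rep1}, the $K$ bits are detected wrongly with probability $n^{-1/\beta+o(1)}$ each, independently. This gives the lower bound on $P_c^*$.

For the converse, we turn a high success probability into a small equivocation, for a slightly tilted network and a slightly better channel. Fix $0<\tau<\min_{x,y}W(y|x)$, and define
\[
W'(y|x)=\frac{W(y|x)-\tau}{1-\tau|\mathcal Y|},\qquad
T(y|y')=(1-\tau|\mathcal Y|)\mathbf 1\{y=y'\}+\tau .
\]
Then $W$ is $W'$ followed by $T$, so we may generate $\bx\to\by'\to\by$. The channel $W'$ satisfies our assumptions, and its Chernoff information $\alpha'$ tends to $\alpha$ as $\tau\to0$. The next lemma is a form of reverse hypercontractivity \cite{mos,lhv}; we include a proof.

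\emph{Lemma 2:} For every fixed $\bx$ and every $\phi:\mathcal Y^n\to(0,1]$,
\[
\E\big[-\ln\E[\phi(\by)|\by']\big]\le-2\tau^{-3}\ln\E\,\phi(\by).
\]

\emph{Proof:} Let $P=W^n(\cdot|\bx)$ and $\pi=\phi P/\E\phi$. We construct a second law for $(\by',\by)$, one coordinate at a time. Given the past, let $\pi_i=\pi(\cdot|\by_{<i})$ and $\delta_i=\|\pi_i-W(\cdot|x_i)\|_1$. Draw $y'_i$ from $W'(\cdot|x_i)$. Then draw $y_i$ from $T(\cdot|y_i')+\pi_i-W(\cdot|x_i)$ if $\delta_i\le\tau$, and from $\pi_i$ otherwise. In both cases $y_i$ has law $\pi_i$ given the past. So $\by$ has law $\pi$, while $\by'$ keeps its original law.

The kernel used for $y_i$ has relative entropy at most $\delta_i^2/\tau$ from $T(\cdot|y_i')$ in the first case, by the $\chi^2$ bound, and at most $\ln(1/\tau)$ in the second. In either case this is at most $\delta_i^2/\tau^3$. By Pinsker's inequality and the chain rule, the new joint law has relative entropy at most $2\tau^{-3}\KL(\pi\|P)$ from the original one. The Gibbs variational inequality, applied conditionally on $\by'$, now gives
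\[
\E\big[-\ln\E[\phi(\by)|\by']\big]\le2\tau^{-3}\KL(\pi\|P)+\E_\pi[-\ln\phi].
\]
Finally, $-\ln\phi\ge0$ and $\KL(\pi\|P)+\E_\pi[-\ln\phi]=-\ln\E\phi$. \hfill$\blacksquare$

Take any network $p$ allowed in Theorem 2. All estimates below are uniform in $p$. Flip each output bit of the MAP detector independently with probability $\zeta=n^{-1-1/\beta}$, and let $g(\bt|\by)>0$ be the law of the result. Put
\[
\sigma(\bt,\bx)=\sum_{\by}W^n(\by|\bx)\,g(\bt|\by)\in(0,1],\qquad G=-\ln\E_p\sigma .
\]
Since $\E_p\sigma\ge(1-\zeta)^kP_c$ and $k\le n$, for large $n$ we have
\begin{equation}
G\le\ln(1/P_c)+2n^{-1/\beta}.
\label{G}
\end{equation}
If $G>K/\ln n$, then \eqref{G} already gives $\ln(1/P_c)\ge n^{1-1/\beta}$ for large $n$. So assume $G\le K/\ln n$.

Let $u=(\ln n)^{-3}$, and consider the network $\nu=\sigma^up/\E_p\sigma^u$. It has three properties.

First, changing one coordinate changes $\ln\sigma$ by at most $\max(\kappa,\ln(1/\zeta))=O(\ln n)$. Since $p$ is attractive and $k\le n$, the antagonism of $\nu$ is $O(nu\ln n)=o(K)$.

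Second, $\E_p\sigma^u\ge e^{-G}$, so $\nu\le e^Gp$. Hence $H_\nu(\bt)\ge K-G/\ln2=(1-o(1))K$.

Third, $0\le\KL(\nu\|p)\le u\,\E_\nu\ln\sigma+G$, so $\E_\nu[-\ln\sigma]\le G/u$.

By the first two properties, Theorem 1 for $\nu$ and $W'$ gives
\[
H_\nu(\bt|\by')\ge n^{1-\alpha'/(\alpha\beta)-o(1)}.
\]
On the other hand, $g'(\bt|\by')=\sum_{\by}T^n(\by|\by')g(\bt|\by)$ is a probability law in $\bt$. Apply Lemma 2 to $\phi=g(\bt|\cdot)$ for each $(\bt,\bx)$, and use the third property:
\[
(\ln2)\,H_\nu(\bt|\by')\le\E_\nu[-\ln g'(\bt|\by')]\le2\tau^{-3}\,\E_\nu[-\ln\sigma]\le2\tau^{-3}G(\ln n)^3 .
\]
Therefore $G\ge n^{1-\alpha'/(\alpha\beta)-o(1)}$. For small $\tau$ this dominates the last term of \eqref{G}, so $\ln(1/P_c)$ obeys the same lower bound. Letting $\tau\to0$ after $n\to\infty$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem 3}

\subsection*{Converse}

Call the set of $\bt$ with exactly $j$ positive coordinates \emph{level} $j$. Let $m_j$ be the expected number of positive opinions given that $\bt$ is in level $j$. If $\bt\le\bt'$, then the laws \eqref{driven} satisfy
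\[
p(\bx|\bt)\,p(\bx'|\bt')\le p(\bx\wedge\bx'|\bt)\,p(\bx\vee\bx'|\bt').
\]
By Holley's theorem \cite{holley}, they can therefore be coupled with $\bx\le\bx'$. In particular $m_j$ is nondecreasing. With $J=\lceil k^{2/3}\rceil$, some $j\in[\lceil k/2\rceil,\lceil k/2\rceil+J)$ has $m_{j+1}-m_j\le n/J$.

Choose $\bt\le\bt'$ uniformly among such pairs in levels $j$ and $j+1$. Each is uniform in its level, and the distance $D$ between the coupled opinions has mean $m_{j+1}-m_j$. For any detector, the error probabilities given $\bt$ and given $\bt'$ sum to at least $\sum_{\by}\min(p(\by|\bt),p(\by|\bt'))$. By the concavity of the minimum, \eqref{rep1} and the convexity of $F$, the average of this sum is at least $c_1\E F(D)\ge c_1F(n/J)$. Both levels have probability at least $e^{-O(J^2/k)}/(k+1)$. Hence $P_e\ge\exp\{-O(n^{1/3})\}$.

\subsection*{Achievability}

Let $L=k^{1/3}\ge2$. Choose all parameters independently: $\gamma_{ai}\in\{0,1\}$ with mean $1/L$, and $\eta_i$ uniform on $[-3L,3L]$. Set
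\[
x_i=\operatorname{sign}\Big(\sum_a\gamma_{ai}t_a+\eta_i\Big).
\]
Almost surely there are no ties, and this encoder is the limit of \eqref{driven} with $\theta_{ij}=0$ as the other parameters are scaled up. Decode by maximum likelihood within $\mathcal T=\{\bt:|\sum_at_a|\le L^2\}$. By Hoeffding's inequality, $\Pr(\bt\notin\mathcal T)\le2e^{-L/2}$.

Fix $\bt,\bt'\in\mathcal T$ at distance $j\ge1$, and a member $i$. The variables
\[
X=\tfrac12\sum_a\gamma_{ai}(t_a+t_a'),\qquad V=\tfrac12\sum_a\gamma_{ai}(t_a-t_a')
\]
are independent, and the two codewords differ at $i$ when $|X+\eta_i|<|V|$. We have $\E X^2\le2L^2$, so $\Pr(|X|\le2L)\ge1/2$. The probability $\varphi$ that the codewords differ at $i$ therefore satisfies
\[
\varphi\ge\frac{\E\min(|V|,L)}{6L}\ge\frac{\E\min(|\tilde V|,L)}{12L},
\]
where $\tilde V$ is the difference of two independent copies of $V$.

Put $v=j/L\le L^2$. The variable $\tilde V$ is a sum of independent symmetric $\{0,\pm1\}$-valued terms. Its variance $s^2$ lies in $[v,2v]$, and $\E\tilde V^4\le s^2+3s^4$. By the Paley--Zygmund inequality and integrality, $|\tilde V|\ge\max(1,\sqrt{v/2})$ with probability at least $\min(1,v)/16$. Hence, for an absolute constant $c_0>0$,
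\[
k\varphi\ge c_0\,g_j,\qquad g_j=\min(jL,\sqrt{jk})\ge L .
\]

Let $Z_W=\sum_y\sqrt{W_+(y)W_-(y)}<1$. By the Bhattacharyya bound, averaged over the parameters, the probability that $\bt'$ is at least as likely as the true $\bt$ is at most
\[
\big(1-(1-Z_W)\varphi\big)^n\le\exp\{-(1-Z_W)c_0g_j/R\}.
\]
The number of $\bt'$ at distance $j$ is at most $(ek/j)^j\le e^{3g_j}$. For $R\le R_0=(1-Z_W)c_0/4$, the union bound gives an average error probability of at most $2e^{-L/2}+ke^{-L}$. Some choice of the parameters does at least this well. \hfill$\blacksquare$

\begin{thebibliography}{16}
\bibitem{pnr} V. U. Prabhu, R. Negi, and M. Rodrigues, ``Latent sentiment detection in online social networks: A communications-oriented view,'' arXiv:1401.2113, 2014.
\bibitem{tn1} T. Tong and R. Negi, ``Asymptotic performance analysis of majority sentiment detection in online social networks,'' arXiv:1611.04654, 2016.
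\bibitem{tn2} T. Tong and R. Negi, ``Supermajority sentiment detection with external influence in large social networks,'' arXiv:1710.02882, 2017.
\bibitem{sourlas} N. Sourlas, ``Spin-glass models as error-correcting codes,'' \emph{Nature}, vol. 339, pp. 693--695, 1989.
\bibitem{birkhoff} G. Birkhoff, ``Rings of sets,'' \emph{Duke Math. J.}, vol. 3, pp. 443--454, 1937.
\bibitem{krz} F. Krzakala, F. Ricci-Tersenghi, and L. Zdeborov\'a, ``Elusive spin-glass phase in the random field Ising model,'' \emph{Phys. Rev. Lett.}, vol. 104, 207208, 2010.
\bibitem{chatterjee} S. Chatterjee, ``Absence of replica symmetry breaking in the random field Ising model,'' \emph{Comm. Math. Phys.}, vol. 337, pp. 93--102, 2015.
\bibitem{grst} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, ``Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality,'' arXiv:1905.04038, 2019.
\bibitem{hks} D. Halikias, B. Klartag, and B. A. Slomka, ``Discrete variants of Brunn--Minkowski type inequalities,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol. 30, 2021.
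\bibitem{ad} R. Ahlswede and D. E. Daykin, ``An inequality for the weights of two families of sets, their unions and intersections,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 43, pp. 183--185, 1978.
\bibitem{mos} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol. 23, pp. 1062--1097, 2013.
\bibitem{lhv} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol. 2, pp. 103--163, 2019.
\bibitem{kr} S. Karlin and Y. Rinott, ``Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions,'' \emph{J. Multivariate Anal.}, vol. 10, pp. 467--498, 1980.
\bibitem{bks} J. Buresh-Oppenheim, V. Kabanets, and R. Santhanam, ``Uniform hardness amplification in NP via monotone codes,'' ECCC Report TR06-154, 2006.
\bibitem{rp} H. Roozbehani and Y. Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.
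\bibitem{holley} R. Holley, ``Remarks on the FKG inequalities,'' \emph{Comm. Math. Phys.}, vol. 36, pp. 227--231, 1974.
\end{thebibliography}

\end{document}
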